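# Distribution-free limits on the out-of-sample benefit of the closed-form Wasserstein newsvendor order

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lee, Kim and Moon (2021) solved the Wasserstein robust newsvendor model in closed form for radii that do not exceed the smallest observation. We determine how much of the expected regret of sample average approximation (SAA) their order can remove. We assume $N$ i.i.d. demands with finite mean, an underage cost $b$ above the overage cost $h$, and a Wasserstein order $p\in(1,\infty)$. The radius may be tuned to the true distribution, and it may be constant or nondecreasing in each observation. The largest removable fraction, over all distributions, is the value of an explicit problem on partitions of $[0,1]$. For fixed costs it is at most $(\kappa b/h+o(1))/N$, and the constant $\kappa\approx1.09$ is best possible. This limit fails under the Conditional Value-at-Risk (CVaR) objective. At a fixed level $\beta\in(0,1)$, with constant radii and $N\to\infty$, the smallest possible ratio of robust regret to SAA regret has exact order $\sqrt{h/b}$.

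**KEYWORDS** Newsvendor model; Wasserstein distance; sample average approximation; regret lower bound

## 1. Introduction

A newsvendor who has only past demands can order their empirical critical quantile, which is the *sample average approximation* (SAA) solution. An alternative is to minimize the worst expected cost over a Wasserstein ball around the empirical distribution. For the Wasserstein order $p=1$, the two decisions coincide (Esfahani & Kuhn, 2018). For $p>1$, Lee et al. (2021) showed that the robust order is the SAA order plus a multiple of the radius, provided that $b\ge h$ and no observation is smaller than the radius. They also studied a CVaR objective. In their experiments, the order with $p=2$ is sometimes slightly better than SAA and sometimes slightly worse. We ask how much better it could be with another radius, another $p$, or another demand distribution.

General comparisons of robust optimization with SAA rely on smoothness. Anderson and Philpott (2022) gave conditions for improvement in quadratic problems. Lam (2021) ruled out first-order improvement when the objective is twice differentiable and the solution is asymptotically linear, and Lam and Wang (2026) studied when first-order improvement is possible. For smooth rewards and $\phi$-divergences, Gotoh et al. (2021) obtained an improvement of order $N^{-2}$ on a regret of order $N^{-1}$. These asymptotic results concern a fixed distribution.

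For the newsvendor cost, Besbes and Mouchtaki (2023) computed the exact worst-case relative regret of SAA and found a minimax policy. Their benchmark is the full-information cost, whereas we compare two data-driven orders under the same distribution. Byeon (2025) illustrated the benefit of $p=2$ with a single observation. The closest work is Zhang et al. (2026), who derived the analogous closed form for quantile regression and showed that robustness helps under an under-coverage condition. To our knowledge, the largest possible size of this benefit has not been determined.

Our contributions, for i.i.d. demand with finite mean, $b>h$, and radii for which the closed form applies, are the following.

- For the risk-neutral model, we characterize the largest removable fraction of SAA regret at every sample size. It is at most $1-\sqrt{1-6/m}$ when $m=\lfloor Nh/(b+h)\rfloor\ge6$, and we find its sharp asymptotic constant. The radius may be constant or nondecreasing in the observations. No density or smoothness is assumed.
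- For the CVaR model with $\beta\in(0,1)$, we construct a fixed distribution under which a radius of order $N^{-1/2}$ removes a nonvanishing fraction of the regret. For constant radii and $N\to\infty$, we determine the smallest remaining fraction up to an absolute factor.

Section 2 defines the orders and the regret. Sections 3 and 4 treat the risk-neutral and risk-averse models. Section 5 evaluates the bounds, and Section 6 concludes.

## 2. Wasserstein orders and out-of-sample regret

Let $\ell(x,\xi)=h(x-\xi)^++b(\xi-x)^+$ with $b>h>0$. We scale costs so that $b+h=1$, which makes $b$ the critical ratio. Throughout, $F$ is a distribution function on $[0,\infty)$ with finite mean, and $Q$ is its left-continuous quantile function. For $\beta\in[0,1)$, let
$$K_F(x):=\mathrm{CVaR}^\beta_F(\ell(x,\xi)),\qquad r_F(x):=K_F(x)-\min K_F .$$
For $\beta=0$, $K_F$ is the expected cost. Put $\tau_1:=b(1-\beta)$, $\tau_2:=\tau_1+\beta$, and
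$$x_F(v):=hQ(\tau_1+v)+bQ(\tau_2+v),\qquad -\tau_1<v<1-\tau_2 .$$
The optimality of $x_F(0)$ is due to Gotoh and Takano (2007). We also need the regret of other orders.

**Lemma 2.1.** *The order $x_F(0)$ minimizes $K_F$, and*
$$(1-\beta)\min K_F=b\int_{\tau_2}^1Q-h\int_0^{\tau_1}Q,\tag{1}$$
$$(1-\beta)\,r_F(x)=\max_{-\tau_1\le v\le1-\tau_2}\int_0^v\bigl(x-x_F(s)\bigr)\,ds.\tag{2}$$

*Proof.* The quantity $(1-\beta)K_F(x)$ is the largest integral of $u\mapsto\ell(x,Q(u))$ over a set of measure $1-\beta$. For $u\le F(x)$, this function equals $h(x-Q(u))$ and is nonincreasing. For $u>F(x)$, it equals $b(Q(u)-x)$ and is nondecreasing. It dominates both expressions everywhere. Moving the two parts of a set to the ends of $(0,1)$ gives
$$(1-\beta)K_F(x)=\max_{0\le s\le1-\beta}\Bigl\{h\int_0^s(x-Q)+b\int_{s+\beta}^1(Q-x)\Bigr\}.$$
The expression in braces equals the right side of (1) at $s=\tau_1$, and its derivative is $x-x_F(s-\tau_1)$ almost everywhere. The maximum in (2) is nonnegative, and it vanishes at $x=x_F(0)$ because $x_F$ is nondecreasing. □

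Let $\xi_1,\dots,\xi_N$ be i.i.d. from $F$, with order statistics $\xi_{(i)}$ and empirical distribution $\nu$. The SAA order is
$$X:=x_\nu(0)=h\,\xi_{(\lceil\tau_1N\rceil)}+b\,\xi_{(\lceil\tau_2N\rceil)}.$$
We always use this selection, as do Lee et al. (2021), when there are several minimizers. The robust model is $\min_{x\ge0}\sup_\mu K_\mu(x)$, where $\mu$ ranges over distributions on $[0,\infty)$ within $p$-Wasserstein distance $\theta$ of $\nu$. Fix $p\in(1,\infty)$ and define
$$q:=\frac p{p-1},\qquad\Lambda:=bh^q+hb^q,\qquad a_p:=\frac{b^q-h^q}{q\,(\Lambda(1-\beta))^{1/p}}>0.$$
We call $\theta\ge0$ *admissible* if $\theta\le(1-\beta)^{1/p}\xi_{(1)}$. For $\beta=0$, the next lemma is Theorem 3.7 of Lee et al. (2021). For $\beta>0$ they give a convex program instead, so we include a proof.

**Lemma 2.2.** *If $\theta$ is admissible, then $X+a_p\theta$ solves the robust model.*

*Proof.* Assume $\theta>0$. Let $t=\theta(\Lambda(1-\beta))^{-1/p}$ and $c=a_p\theta$. Then $hc+th^q/q=-bc+tb^q/q=t\Lambda/q$. Young's inequality, applied to each linear piece of $\ell$, gives
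$$\ell(X+c,\xi')\le\ell(X,\xi)+\frac{t\Lambda}q+\frac{|\xi'-\xi|^p}{p\,t^{p-1}}.$$
CVaR is subadditive, and $\mathrm{CVaR}^\beta(Y)\le\mathbb EY/(1-\beta)$ for $Y\ge0$. An optimal coupling therefore yields $K_\mu(X+c)\le K_\nu(X)+t\Lambda$ for every feasible $\mu$.

Conversely, lower the quantile function of $\nu$ by $h^{q-1}t$ on $(0,\tau_1]$ and raise it by $b^{q-1}t$ on $(\tau_2,1)$. The result is nonnegative because $\theta$ is admissible and $\Lambda\ge h^q$. The transport cost is $t^p(1-\beta)\Lambda=\theta^p$. By (1), every order costs at least $K_\nu(X)+t\Lambda$ under this distribution. □

**Definition 2.3.** (Largest removable fraction). For a shift $S\ge0$, let $R_F(S):=\mathbb E\,r_F(X+S)$. Define
$$\Gamma_N^\beta:=\sup\Bigl\{1-\frac{R_F(c)}{R_F(0)}:\ c\ge0\text{ constant},\ F\text{ with }R_F(0)>0\Bigr\}.$$

The regrets $R_F(c)$ are finite because $r_F$ is Lipschitz and $X$ is integrable. Translating $F$ to the right leaves them unchanged and makes the radius $c/a_p$ admissible. Hence, for every $p$, $\Gamma_N^\beta$ is exactly the supremum of the fractions of SAA regret that an admissible constant radius can remove.

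## 3. Risk-neutral newsvendor model

In this section $\beta=0$ and $k:=\lceil bN\rceil$. Write $\xi_i=Q(U_i)$ with independent uniform variables $U_i$. Then $X=Q(U)$, where $U:=U_{(k)}$ has the $\mathrm{Beta}(k,N+1-k)$ law. Let $B$ be its distribution function, and put
$$\delta:=b-\mathbb EU=b-\frac k{N+1},\qquad\sigma^2:=\operatorname{Var}U=\frac{k(N+1-k)}{(N+1)^2(N+2)},$$
$$L:=\max B',\qquad m:=N-k=\lfloor hN\rfloor .$$

A *monotone radius* is a measurable function $\theta(\xi_1,\dots,\xi_N,\zeta)\in[0,\infty)$ that is nondecreasing in each $\xi_i$, where $\zeta$ is independent of the sample. The function may depend on $F$. Examples include constants, positive multiples of the sample mean or of $X$, and the minimum of any of these with $\xi_{(1)}$.

### 3.1. Exact characterization

Since $r_F(x)=\int_{Q(b)}^x(F(t)-b)\,dt$, Tonelli's theorem gives, for any random order $Y\ge0$,
$$\mathbb E\,r_F(Y)=\int_0^\infty(F(t)-b)\bigl(\mathbf 1\{F(t)\ge b\}-\mathbb P(Y\le t)\bigr)\,dt.\tag{3}$$
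In particular,
$$R_F(0)=\int_0^\infty w(F(t))\,dt,\qquad w(u):=(u-b)\bigl(\mathbf 1\{u\ge b\}-B(u)\bigr)\ge0 .$$
Besbes and Mouchtaki (2023) use this type of representation and optimize it pointwise. A shift couples $F(t)$ with $F(t-c)$, so we have to optimize over sequences.

A *chain* is a finite sequence $0=u_0\le\dots\le u_n=1$. For a chain, define
$$A:=\sum_{j=1}^n\int_{u_{j-1}}^{u_j}(u_j-u)B'(u)\,du,\qquad W:=\sum_{j=1}^nw(u_j).$$

**Theorem 3.1.** *The value $\Gamma_N^0$ is the smallest $\gamma\ge0$ such that*
$$A+\gamma W\ge\delta\quad\text{for every chain.}\tag{4}$$
*Moreover, $R_F(a_p\theta)\ge(1-\Gamma_N^0)R_F(0)$ for every $F$ and every monotone radius $\theta$.*

*Proof.* For $u\le v$, let $g(u,v):=(b-v)(B(v)-B(u))-\gamma w(v)$. Along a chain,
$$\sum_jg(u_{j-1},u_j)=\delta-A-\gamma W.$$
For $\gamma=1$ we have $g\le0$. Hence a smallest $\gamma^*\in[0,1]$ satisfying (4) exists.

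First, given a chain, let $F=u_j$ on $[j,j+1)$ for $j<n$, and $F=1$ on $[n,\infty)$. By (3), $R_F(0)=W$ and $R_F(0)-R_F(1)=\delta-A$. Thus $\delta-A\le\Gamma_N^0W$ if $W>0$. If $W=0$, the same inequality follows from the case $\gamma=1$. Therefore $\gamma^*\le\Gamma_N^0$.

It remains to prove $R_F(S)\ge(1-\gamma)R_F(0)$ for $\gamma=\gamma^*$ and $S=a_p\theta$ with $\theta$ monotone. We may assume $\mathbb ES<\infty$, since otherwise $R_F(S)=\infty$.

Second, we reduce $S$ to a function of $U$. Given $U=u$, the uniform sample is a random permutation of $u$, of $k-1$ variables $uU_i'$, and of $N-k$ variables $u+(1-u)U_i'$, where the $U_i'$ are independent and uniform. Each entry is nondecreasing in $u$. Hence $s(u):=\mathbb E[S\mid U=u]$ has a finite, nondecreasing, left-continuous version on $(0,1)$. Then $Q+s$ is the quantile function of a distribution function $H\le F$. Jensen's inequality and (3) give
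$$(1-\gamma)R_F(0)-R_F(S)\le\int_0^\infty g(H(t),F(t))\,dt.\tag{5}$$

Third, we construct a potential. Let
$$\Psi(u):=-\sup\Bigl\{\sum_{j=1}^ng(u_{j-1},u_j):\ n\ge1,\ u=u_0\le\dots\le u_n=1\Bigr\}.$$
By continuity of $g$, we may restrict $u_1,\dots,u_n$ to rationals, so $\Psi$ is Borel. Every sum in this definition is nonpositive. Indeed, if $u_1>b$, all its terms are nonpositive. If $u_1\le b$, then $g(u,u_1)\le g(0,u_1)$ and (4) applies. Consequently,
$$0\le\Psi(u)\le-g(u,1)\le N(1-u),\qquad g(u,v)\le\Psi(v)-\Psi(u).$$

Finally, consider the images of Lebesgue measure on $[0,\infty)$ under $F$ and $H$. For $0<u<1$, they give $[0,u)$ the masses $Q(u)$ and $Q(u)+s(u)$, respectively. Since $s$ is nonnegative and nondecreasing, the second measure dominates the first on $[0,1)$. As $\Psi\ge0$ and $\Psi(1)=0$,
$$\int_0^\infty\Psi(H(t))\,dt\ge\int_0^\infty\Psi(F(t))\,dt.$$
The last integral is finite because $F$ has finite mean. Thus the right side of (5) is nonpositive. □

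**Remark 1.** Some restriction on data-dependent radii is necessary. Let $F$ put mass $u<b$ on a large value $x_0$ and mass $1-u$ on $x_0+1$. The shift $S=\xi_{(N)}-X$ comes from an admissible radius, and $R_F(S)/R_F(0)=u^N/B(u)$. As $u\uparrow b$, this tends to $b^N/B(b)$, which is exponentially small in $N$ for fixed $b$.

### 3.2. Finite-sample bounds

To verify (4), we bound each step of a chain below by the increment of a fixed function. This is a discrete version of the device of Modica and Mortola (1977).

**Lemma 3.2.** *Let $0\le\gamma\le1$, $\lambda=\sqrt{\gamma(2-\gamma)}$, and $0=y_0\le\dots\le y_n=d$. Then*
$$\frac12\sum_j(y_j-y_{j-1})^2+\gamma\sum_jy_j(d-y_j)\ge\frac{\lambda d^2}3 .$$

*Proof.* By scaling, let $d=1$. For a step from $y$ to $y'$, put $\Delta=y'-y$ and $e=y(1-y)+y'(1-y')$. Then $0\le e\le(1-\Delta^2)/2$. We claim that
$$\frac{\Delta^2+\gamma e}2\ge\lambda\Bigl(\Delta e+\frac{\Delta^3}3\Bigr)=\lambda\int_y^{y'}2t(1-t)\,dt.$$
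The inequality is affine in $e$, and it holds at $e=0$ because $\lambda\Delta\le1$. At $e=(1-\Delta^2)/2$, its left side is $((2-\gamma)\Delta^2+\gamma)/4\ge\lambda\Delta/2$, while its right side is $\lambda(\Delta/2-\Delta^3/6)$. This proves the claim, and summing over the steps proves the lemma. □

**Theorem 3.3.**

*(i) If $\delta\le0$, then $\Gamma_N^0=0$.*

*(ii) If $\delta>0$, then $\Gamma_N^0\ge\delta^2/(\delta^2+\sigma^2)$. If also $6\delta L\le1$, then $\Gamma_N^0\le1-\sqrt{1-36\delta^2L^2}$.*

*(iii) If $m\ge6$, then for every $F$ and every monotone radius $\theta$,*
$$R_F(a_p\theta)\ge\sqrt{1-\frac6m}\;R_F(0).$$

*Proof.* Part (i) follows from Theorem 3.1 because $A\ge0$.

For the lower bound in (ii), let $F$ be uniform on $[0,1]$. Then $r_F(x)\le(x-b)^2/2$, with equality on $[0,1]$. Hence $R_F(0)=(\sigma^2+\delta^2)/2$ and $R_F(\delta)\le\sigma^2/2$.

For the upper bound, take a chain and insert the point $b$. This leaves $W$ unchanged and does not increase $A$. Put $y_j=B(u_j)$ and $d=B(b)$. Since $B$ is $L$-Lipschitz,
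$$LA\ge\frac12\sum_j(y_j-y_{j-1})^2,\qquad Lw(u_j)\ge\begin{cases}y_j(d-y_j),&u_j\le b,\\(y_j-d)(1-y_j),&u_j\ge b.\end{cases}$$
Applying Lemma 3.2 on $[0,d]$ and on $[d,1]$ gives
$$L(A+\gamma W)\ge\frac\lambda3\bigl(d^2+(1-d)^2\bigr)\ge\frac\lambda6 .$$
The choice $\gamma=1-\sqrt{1-36\delta^2L^2}$ makes $\lambda=6\delta L$, so (4) holds.

For (iii), we may assume $\delta>0$. The density $B'(u)=N\binom{N-1}{k-1}u^{k-1}(1-u)^m$ is largest at $u=(k-1)/(N-1)$. The inequality $b\le k/N$ and Stirling's formula give
$$\delta\le\frac k{N(N+1)},\qquad L^2\le\frac{N^2(N-1)}{2\pi(k-1)m}.\tag{6}$$
Since $k^2/(k-1)\le N^2/(N-1)$, we obtain $36\delta^2L^2\le18/(\pi m)<6/m$. Now apply (ii) and Theorem 3.1. □

**Remark 2.** The condition $\delta\le0$ says that the rank of $X$ is at least the conformal rank $\lceil b(N+1)\rceil$ (Vovk et al., 2005). For constant radii, part (i) also follows from the conformal coverage guarantee and Equation (15) of Zhang et al. (2026).

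### 3.3. The sharp constant

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$\omega(z):=|z|\,\Phi(-|z|),\qquad J_*:=\int_{\mathbb R}\sqrt{\omega\varphi},\qquad\kappa:=\frac1{2J_*^2}.$$
Numerical integration gives $J_*\approx0.678$ and $\kappa\approx1.09$.

**Theorem 3.4.** *Along any sequence of pairs $(N,b)$ with $\delta>0$ and $m\to\infty$,*
$$\Gamma_N^0=(\kappa+o(1))\,\frac{\delta^2}{\sigma^2}.$$
*In particular, $\limsup_{N\to\infty}N\Gamma_N^0=\kappa\,b/h$ for fixed $b>h$.*

*Proof.* Put $\varepsilon=\delta/\sigma$. By (6), $\varepsilon^2\le(N+2)/(N(m+1))\to0$. Let $Z_N=(U-b)/\sigma$, with density $f_N$. Both Beta parameters tend to infinity, so Stirling's formula gives $f_N\to\varphi$ locally uniformly. Hence $\omega_N(z):=w(b+\sigma z)/\sigma$, extended by zero, tends to $\omega$ locally uniformly. Also,
$$\int\omega_N=\tfrac12\mathbb EZ_N^2\to\tfrac12=\int\omega,$$
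so $\omega_N\to\omega$ in $L^1$ by Scheffé's lemma.

First, we prove the upper bound. Choose finitely many disjoint bounded open intervals $I_i$ and numbers $0<\varphi_i<\inf_{I_i}\varphi$ and $0<\omega_i<\inf_{I_i}\omega$. They can be chosen so that $J:=\sum_i|I_i|\sqrt{\varphi_i\omega_i}$ is arbitrarily close to $J_*$. Eventually $f_N\ge\varphi_i$ and $\omega_N\ge\omega_i$ on $I_i$.

For a chain, let $n_i$ count the points $(u_j-b)/\sigma$ in $I_i$. They cut $I_i$ into at most $n_i+1$ pieces. Within a piece, the distance to the next chain point is at least the distance to the right end of the piece. Therefore
$$\frac A\sigma\ge\sum_i\frac{\varphi_i|I_i|^2}{2(n_i+1)},\qquad\frac W\sigma\ge\sum_in_i\omega_i .$$
Let $\Omega=\sum_i\omega_i$ and $y=W/\sigma+\Omega$. The Cauchy–Schwarz inequality gives $A/\sigma\ge J^2/(2y)$, and so
$$\frac{A+\gamma W}\sigma\ge\frac{J^2}{2y}+\gamma y-\gamma\Omega\ge J\sqrt{2\gamma}-\gamma\Omega .$$
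Fix $\eta>0$ and take $\gamma=(1+\eta)^2\varepsilon^2/(2J^2)$. The right side is $(1+\eta)\varepsilon-O(\varepsilon^2)$ and does not depend on the chain, so (4) eventually holds. Letting $\eta\downarrow0$ and $J\to J_*$ gives $\limsup\Gamma_N^0/\varepsilon^2\le\kappa$.

Second, we construct matching distributions. Fix $\eta>0$ and let $\psi=(\eta+\omega/\varphi)^{1/2}$. The bounds $z/(1+z^2)\le\Phi(-z)/\varphi(z)\le1/z$ for $z>0$ show that $\omega/\varphi$ is bounded and Lipschitz. Thus $\psi$ is bounded, Lipschitz, and at least $\sqrt\eta$. Define $F$ by
$$Q(u)=\int_0^u\frac{dv}{\psi((v-b)/\sigma)} .$$
On its support, $F$ has density $\psi((F(t)-b)/\sigma)$, which is Lipschitz with constant $C/\sigma$ for some $C=C(\eta)$. The density vanishes to the right of the support. Hence $F(X+s)\le U+s\psi(Z_N)+Cs^2/\sigma$ for all $s\ge0$. For $c=\delta/\mathbb E\psi(Z_N)$,
$$R_F(0)-R_F(c)=\int_0^c\bigl(b-\mathbb EF(X+s)\bigr)\,ds\ge\frac{\delta^2(1-O(\varepsilon))}{2\,\mathbb E\psi(Z_N)} .$$
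A change of variables gives $R_F(0)=\sigma^2\int\omega_N/\psi$. Therefore
$$\liminf\frac{\Gamma_N^0}{\varepsilon^2}\ge\Bigl(2\int\psi\varphi\int\frac\omega\psi\Bigr)^{-1}.$$
Both integrals tend to $J_*$ as $\eta\downarrow0$, which proves the first assertion.

For fixed $b$, we have $N\sigma^2\to bh$ and $(N+1)\delta=b-(\lceil bN\rceil-bN)$. The term in parentheses is nonnegative and has limit inferior zero. Together with Theorem 3.3(i), this proves the second assertion. □

Uniform demand already gives the fraction $\delta^2/(\delta^2+\sigma^2)$. Theorem 3.4 shows that atoms, gaps, heavy tails and dependence of $F$ on $N$ can together increase this value asymptotically by only the factor $\kappa$.

## 4. Risk-averse newsvendor model

Fix $\beta\in(0,1)$ and consider constant radii. The order $X$ now depends on two sample quantiles with unequal variances. Put $\sigma_i^2:=\tau_i(1-\tau_i)$ and
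$$\rho:=\frac{\sigma_2}{\sigma_1}=\sqrt{\frac{h(b+h\beta)}{b(h+b\beta)}}<1 .$$
For fixed $\beta$, $\rho$ is of order $\sqrt{h/b}$. We write $y^-=\max\{-y,0\}$.

Let $V_i:=U_{(\lceil\tau_iN\rceil)}-\tau_i$. We use three standard facts.

- The vector $\sqrt N(V_1,V_2)$ converges in law to a centered normal vector $(Z_1,Z_2)$ with variances $\sigma_i^2$ and covariance $\tau_1(1-\tau_2)>0$.
- By Hoeffding's inequality, $\sqrt NV_i$ has sub-Gaussian tails uniformly in $N$. Hence expectations of continuous functions of polynomial growth converge.
- Since the covariance is positive, $\mathbb P(Z_1>s,Z_2>t)\ge\mathbb P(Z_1>s)\,\mathbb P(Z_2>t)$, and likewise for lower tails (Slepian, 1962).

### 4.1. A lower bound

**Proposition 4.1.** *Let $V=\min\{V_1,V_2\}$. For every $N$, every $F$ and every constant $c\ge0$,*
$$R_F(c)\ge\min\Bigl\{1,\frac{\mathbb EV^+}{\mathbb EV^-}\Bigr\}R_F(0).$$

*Proof.* Since $X=hQ(\tau_1+V_1)+bQ(\tau_2+V_2)$, we have $X\ge x_F(s)$ whenever $-\tau_1<s\le V$. For $x=X$, the maximum in (2) is therefore attained at some $v\ge V$. Using the same $v$ for $X+c$ gives
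$$r_F(X+c)\ge r_F(X)+\frac{cV}{1-\beta}.$$
As $r_F\ge0$, this yields both
$$R_F(c)\ge R_F(0)+\frac{c\,\mathbb EV}{1-\beta}\qquad\text{and}\qquad R_F(c)\ge\frac{c\,\mathbb EV^+}{1-\beta}.$$
If $\mathbb EV\ge0$, the first inequality suffices. Otherwise, bounding $c$ by the second inequality in the first gives $R_F(0)\le R_F(c)\,\mathbb EV^-/\mathbb EV^+$. □

### 4.2. A matching construction

We choose demand so that an excessive order is cheap, while the noise in $X$ comes largely from the lower quantile. For $M>0$ and $T\in(0,\infty]$, let $F_N$ have quantile function
$$Q_N(u)=1+\frac1h\min\Bigl\{\max\Bigl\{u,\tau_1-\frac T{\sqrt N}\Bigr\},\ \tau_1+\frac\beta2\Bigr\}+\frac Mb(u-\tau_2)^+ .$$
Demand is uniformly bounded and at least 1, so radii that tend to zero are eventually admissible. If $T=\infty$, then $F_N$ does not depend on $N$. Define
$$Y:=\max\{Z_1,-T\}+MZ_2^+,\qquad r_M(y):=\frac{(y^-)^2}2+\frac{(y^+)^2}{2(1+M)} .$$

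**Lemma 4.2.** *For each $c\ge0$, $\ N(1-\beta)R_{F_N}(c/\sqrt N)\to\mathbb E\,r_M(Y+c)$.*

*Proof.* Let $v_0=\frac12\min\{\beta/2,\tau_1,1-\tau_2\}$ and $x^*=x_{F_N}(0)$. For $|v|\le v_0$,
$$x_{F_N}(v)-x^*=\max\{v,-T/\sqrt N\}+Mv^+.$$
Suppose $-\min\{v_0,T/\sqrt N\}\le y\le v_0$. For $x=x^*+y$, the concave maximization in (2) is solved by $v=y$ if $y\le0$ and by $v=y/(1+M)$ if $y\ge0$. Hence $(1-\beta)r_{F_N}(x^*+y)=r_M(y)$.

Outside an event of exponentially small probability,
$$X+\frac c{\sqrt N}-x^*=\max\Bigl\{V_1,-\frac T{\sqrt N}\Bigr\}+MV_2^++\frac c{\sqrt N},$$
and this value lies in the stated range for $y$. On the exceptional event, the regret is uniformly bounded. Since $r_M$ is positively homogeneous of degree two, the lemma follows from the convergence of $\sqrt N(V_1,V_2)$. □

**Theorem 4.3.** *Let $b>h$, $\beta\in(0,1)$ and $p\in(1,\infty)$.*

*(i) The smallest remaining fraction of SAA regret satisfies*
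$$\frac\rho7\le\liminf_{N\to\infty}\bigl(1-\Gamma_N^\beta\bigr)\le\limsup_{N\to\infty}\bigl(1-\Gamma_N^\beta\bigr)\le75\rho .$$

*(ii) There are a distribution $F$ with bounded support and a number $\theta_0>0$, both independent of $N$, such that*
$$\lim_{N\to\infty}\frac{R_F(a_p\theta_0/\sqrt N)}{R_F(0)}<1 .$$
*They can be chosen so that this limit is $O(\rho\log(1/\rho))$ as $\rho\to0$.*

*Proof.* First, let $Z=\min\{Z_1,Z_2\}$. Then $\mathbb EZ^-\le\mathbb EZ_1^-+\mathbb EZ_2^-\le2\sigma_1/\sqrt{2\pi}$. Slepian's inequality gives
$$\mathbb EZ^+\ge\sigma_2\int_0^\infty\Phi(-t)^2\,dt=\frac{\sigma_2}{\sqrt{2\pi}}\Bigl(1-\frac1{\sqrt2}\Bigr).$$
Thus $\mathbb EZ^+/\mathbb EZ^->\rho/7$, and Proposition 4.1 proves the lower bound in (i).

Second, take $M=1/\rho$. If $T\ge\sigma_1$, then $Y\le-\sigma_1$ on the event $\{Z_1\le-\sigma_1,\ Z_2\le0\}$. This event has probability at least $\Phi(-1)/2$, so
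$$\mathbb E\,r_M(Y)\ge\frac{\Phi(-1)}4\sigma_1^2\ge0.039\,\sigma_1^2 .\tag{7}$$
Choose $T=c=\sigma_1$. Then $0\le Y+c\le\sigma_1+Z_1^++MZ_2^+$, and the last variable has $L^2$ norm at most $(1+\sqrt2)\sigma_1$. Hence
$$\mathbb E\,r_M(Y+c)\le\frac{(1+\sqrt2)^2}{2}\rho\,\sigma_1^2\le2.92\,\rho\,\sigma_1^2.$$
Lemma 4.2 and (7) prove the upper bound in (i).

Third, take $T=\infty$ and $0<M<1/\rho-1$. We have $r_M'(y)=y-\frac M{1+M}y^+$ and $Y\ge Z_1$. Therefore
$$\mathbb E\,r_M'(Y)\le\frac M{\sqrt{2\pi}}\Bigl(\sigma_2-\frac{\sigma_1}{1+M}\Bigr)<0 .$$
So $\mathbb E\,r_M(Y+c)<\mathbb E\,r_M(Y)$ for small $c>0$. Lemma 4.2 with $\theta_0=c/a_p$ proves the first assertion of (ii).

Finally, take $T=\infty$, $M=1/\rho$ and $c=t\sigma_1$ with $t=\sqrt{2\log(1/\rho)}$. Then
$$\mathbb E\bigl((Y+c)^-\bigr)^2\le\sigma_1^2\int_0^\infty y^2\varphi(y+t)\,dy\le\frac{\rho\sigma_1^2}2,\qquad\mathbb E\bigl((Y+c)^+\bigr)^2\le(t+\sqrt2)^2\sigma_1^2 .$$
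Hence $\mathbb E\,r_M(Y+c)\le\rho\sigma_1^2\bigl(\frac14+\frac12(t+\sqrt2)^2\bigr)$. Dividing by (7) completes the proof. □

**Remark 3.** Part (ii) does not conflict with the impossibility theorem of Lam (2021), because $K_F$ is not twice differentiable at its minimizer. In the risk-neutral model, Theorem 3.3 shows that no irregularity of $F$ can have this effect.

## 5. Numerical illustration

Table 1 evaluates Theorem 3.3, using the bound on $L$ in (6), at the unequal cost ratios and the sample sizes of Lee et al. (2021). We add $N=499$ for comparison. The entries are computed from the formulas and rounded outward.

**Table 1.** Bounds on $\Gamma_N^0$, in percent of SAA regret.

| $N$ | $b/h=3$ | $b/h=9$ | $b/h=19$ |
|---|---|---|---|
| 50 | [0.6, 2.0] | [13.4, 92.0] | [6.8, 35.3] |
| 499 | 0 | 0 | 0 |
| 500 | [0.5, 1.8] | [1.7, 5.3] | [3.5, 11.6] |

For $N=500$ and $b/h=3$, no choice of distribution, Wasserstein order and admissible monotone radius removes more than 1.8% of the regret. With one observation fewer, none removes any. The upper bound can be weak when $m$ is small, although Theorem 3.1 remains exact.

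## 6. Conclusions

We quantified how far tuning can improve the closed-form Wasserstein order. In the risk-neutral model with fixed costs and monotone radii, the removable fraction of SAA regret is $O(1/N)$ uniformly over distributions, with sharp constant $\kappa b/h$. In the CVaR model with fixed $\beta\in(0,1)$, constant radii can asymptotically remove all but a fraction of order $\sqrt{h/b}$, and this order cannot be improved.

The bounds concern expected regret when future and past demands have the same law, so they do not limit the value of robustness under distribution shift. They also do not cover inadmissible radii, for which the constraint $\xi\ge0$ can change the order, or hold-out and cross-validated radii, which need not be monotone. The exact constant in Theorem 4.3(i) remains open.
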